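# The Price of Curvature: Tight Complexity of Sharpness-Aware Minimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian SAM is designed to minimize the worst loss in a geodesic ball, but its convergence theory concerns stationary points of the unperturbed loss. We determine the query complexity of the sharpness-aware problem itself. Our setting is a geodesically convex, Lipschitz, $C^1$ loss on a complete manifold, with an oracle for the inner maximization. Under nonnegative curvature, $O(1/\epsilon^2)$ queries suffice. In $d$-dimensional hyperbolic space, for each fixed small $\epsilon$, the complexity is $\Lambda^d$ up to factors polynomial in $d$, with an explicit base $\Lambda\asymp\epsilon^{-1/2}$.

Both facts follow from one sharp threshold. Suppose that the curvature is at least $-\kappa^2$, and that we want to match, at perturbation radius $r$, the best value at radius $\rho$ within distance $R$ of the initial point. If $\sinh\kappa\rho>\cosh(\kappa R)\sinh\kappa r$, Riemannian SAM with exact ascent does so in a dimension-free number of steps. Under the reverse strict inequality, every randomized algorithm needs exponentially many queries in hyperbolic space, and Riemannian SAM with restarts attains the optimal exponent. We also bound the perturbed loss of the minibatch algorithm, find the threshold $\cosh(\sqrt2\kappa R)$ for Hessian sharpness, and prove that beating the factor $\cosh\kappa R$ is NP-hard for explicit hinge losses.

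## 1 Introduction

Sharpness-aware minimization (SAM) [2] replaces the training loss by its maximum over a small ball, in order to select wide minima. Many models have parameters on a manifold, and hyperbolic networks are a prominent example. Yun and Yang [1] extended SAM to this setting and reported gains on the Lorentz model. Their analysis, like the later ones we know [3, 4], concerns stationarity of the unperturbed loss. The link between Riemannian sharpness and generalization is studied in [5]. These results do not say whether Riemannian SAM, or any other method, can find a wide minimum.

The natural first case is a convex loss. In Euclidean space its worst-case version is again convex, and SAM with exact ascent finds flat minima at a dimension-free rate [6]. On manifolds, negative curvature slows down geodesically convex optimization [9, 10, 11], but the cost remains polynomial and independent of the dimension [8]. One might expect the same for SAM. A warning comes from hyperbolic maximum-margin classification, a related problem that is known to be nonconvex [12, 13].

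In this paper, we show that curvature changes the complexity of sharpness-aware minimization from dimension-free to exponential, and we locate the transition exactly. Our contributions are as follows.

- **Tight complexity.** For convex Lipschitz losses with an exact ascent oracle, we prove upper bounds on every complete manifold of curvature at least $-\kappa^2$. In hyperbolic space we match them up to a factor polynomial in $d$ (Theorem 1).
- **The role of curvature.** The sharpness-aware objective preserves local convexity if and only if the sectional curvature is nonnegative (Proposition 1).
- **The minibatch algorithm.** For convex Lipschitz sample losses, and under an additional upper curvature bound, we prove a global guarantee at a fixed ascent radius. It bounds the loss at the perturbed points and allows any ascent rule, including that of [1] (Theorem 2).
- **Hardness in other models.** In hyperbolic space, minimizing the Hessian trace over the minimizers of a smooth convex loss also takes exponentially many local queries (Theorem 3). For explicit hinge losses, passing the threshold of Theorem 1 is NP-hard (Theorem 4).

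We rely on several classical ideas. Lemma 2 adapts the concavity of the distance to the boundary of a convex set, due to Cheeger and Gromoll [14] and, for general curvature bounds, to Alexander and Bishop [15]. Our potential argument is of perceptron type [20]. Hiding a small region from an oracle goes back to [17]. Local modifications of convex functions and distances to totally geodesic sets are used for hyperbolic lower bounds in [10]. The new geometric point is that a convex valley in hyperbolic space can be widened in one place while the loss stays unchanged over the rest of the valley.

## 2 Preliminaries

### 2.1 Riemannian Geometry for Optimization

Throughout, $\mathcal M$ is a complete connected Riemannian manifold of dimension $d$, and $B(w,r)$ is a closed geodesic ball. For $\kappa>0$, we write

$$\operatorname{sn}x=\frac{\sinh\kappa x}{\kappa},\qquad \operatorname{cs}x=\cosh\kappa x,\qquad \operatorname{md}x=\frac{\cosh\kappa x-1}{\kappa^2}.$$

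For $\kappa=0$, these functions are $x$, $1$ and $x^2/2$.

**Definition 1** (Convexity). *A function is **convex** on a set if it is convex along every geodesic segment contained in that set.*

We use three standard comparison results. In each, the sectional curvature is at least $-\kappa^2$. Let $\xi,\zeta\in \mathrm T_w\mathcal M$ have norms $a,b$ and angle $\theta$, and put $c=\operatorname{dist}(\exp_w\xi,\exp_w\zeta)$.

**(F-1)** (Toponogov [16]) If $t\mapsto\exp_w(t\xi)$ is minimizing on $[0,1]$, then $c$ is at most its value in the plane of curvature $-\kappa^2$. That is,
$$\operatorname{md}c\le\operatorname{md}a+\operatorname{cs}a\,\operatorname{md}b-\operatorname{sn}a\,\operatorname{sn}b\,\cos\theta .$$

**(F-2)** (Zhang and Sra [8]) Under the same hypothesis, $c^2\le a^2+(1+\kappa a)b^2-2ab\cos\theta$.

**(F-3)** (Rauch and Berger [16]) Suppose that the curvature along $\exp_w(t\xi)$, $t\in[0,1]$, is also at most $\bar K\ge0$, where $a\sqrt{\bar K}<\pi/2$. Then every Jacobi field along this geodesic with $J'(0)=0$ satisfies $\|J(1)\|\le\operatorname{cs}(a)\|J(0)\|$.

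**Lorentz model.** Let $\mathbb H^d_\kappa$ be hyperbolic space of curvature $-\kappa^2$. After rescaling to $\kappa=1$, it is
$$\{x\in\mathbb R^{d+1}:\langle x,x\rangle_{\mathbb L}=-1,\ x_0>0\},\qquad \langle x,y\rangle_{\mathbb L}=-x_0y_0+\sum_{j=1}^d x_jy_j,$$
with base point $o=(1,0,\dots,0)$. A vector $a$ with $\langle a,a\rangle_{\mathbb L}=1$ defines the convex half-space $\{x:\langle a,x\rangle_{\mathbb L}\le0\}$. The signed distance to this half-space is $\operatorname{arsinh}\langle a,x\rangle_{\mathbb L}$.

Let $\Pi=\{x_d=0\}$, a copy of $\mathbb H^{d-1}_1$. For $p\in\Pi$ and $t\in\mathbb R$, we write $[t,p]=(p\cosh t,\sinh t)$. These coordinates cover the space, $|t|$ is the distance to $\Pi$, and the metric is $dt^2+\cosh^2(t)\,g_\Pi$.

### 2.2 Riemannian Optimization with an Ascent Oracle

The worst-case loss at radius $r$ is
$$\mathcal L_r(w)=\max_{v\in B(w,r)}\mathcal L(v)=\max_{\|\delta\|\le r}\mathcal L(\exp_w\delta).$$
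Evaluating it can be difficult even in Euclidean space. To isolate the effect of curvature, we give algorithms the solution of this inner problem.

**Definition 2** (Ascent oracle). *On a query $(w,r')$ with $r'\ge0$, the **ascent oracle** returns a vector $\delta$ with $\|\delta\|\le r'$ such that $v=\exp_w\delta$ maximizes $\mathcal L$ on $B(w,r')$. It also returns $\mathcal L(v)$ and $\operatorname{grad}\mathcal L(v)$. Ties may be broken arbitrarily.*

The case $r'=0$ is the usual first-order oracle. Algorithms may be randomized, and may query and output any point of $\mathcal M$.

## 3 Sharpness-Aware Minimization on Riemannian Manifolds

Fix a point $o$, a search radius $R>0$, radii $0<r\le\rho$ and a tolerance $\epsilon\ge0$. We study the following problem:

$$\text{find } w \text{ such that}\quad \mathcal L_r(w)\le\min_{z\in B(o,R)}\mathcal L_\rho(z)+\epsilon. \tag{1}$$

For $r=\rho$, this is sharpness-aware minimization. For $r<\rho$, we accept a minimum that is somewhat narrower than the best one.

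---

**Algorithm 1** Riemannian SAM [1], with the exponential map and parallel translation

---

**Input:** initial point $w_0$, ascent radius $r$, step size $\eta$. For $t=0,1,\dots$:

1. Draw a minibatch $I_t$ and choose $\delta_t\in\mathrm T_{w_t}\mathcal M$ with $\|\delta_t\|\le r$.
2. Set $v_t=\exp_{w_t}\delta_t$.
3. Obtain $g_t$ by parallel translation of $\operatorname{grad}\mathcal L(v_t;I_t)$ back along this geodesic.
4. Set $w_{t+1}=\exp_{w_t}(-\eta g_t)$.

---

**Remarks on Algorithm 1.** The ascent rule of [1] takes $\delta_t$ along the minibatch gradient at $w_t$. By *exact Riemannian SAM* we mean the full-batch version in which $\delta_t$ comes from the ascent oracle and $g_t$, if nonzero, is rescaled to unit length.

### 3.1 Illustration: Negative Curvature Destroys Convexity

Let $\mathcal L$ be the squared distance to a hyperbolic half-plane. Then $\mathcal L_\rho$ vanishes exactly at the points of depth at least $\rho$ in the half-plane. Take two points of depth $\rho$ at distance $2D$ from each other. Along a unit-speed geodesic, $h=\operatorname{sn}(\text{depth})$ satisfies $h''=\kappa^2h$. Their midpoint therefore has depth $r$, where

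$$\operatorname{sn}r=\operatorname{sn}\rho\,/\operatorname{cs}D .$$

So $\mathcal L$ is convex, but $\mathcal L_\rho$ is not. This formula will turn out to govern the complexity of (1). A single negative sectional curvature is enough to lose convexity.

**Proposition 1** (Preservation of convexity). *The following are equivalent.*

1. *The sectional curvature of $\mathcal M$ is nonnegative.*
2. *Whenever $\mathcal L$ is smooth and convex near a point, that point has a neighborhood on which $\mathcal L_r$ is convex for all sufficiently small $r$.*

## 4 Convergence and Complexity Analysis

We work under the following conditions.

**(C-1)** (Curvature) The sectional curvature of $\mathcal M$ is at least $-\kappa^2$, where $\kappa\ge0$.

**(C-2)** (Convexity) The loss is $C^1$, and it is convex on the open ball $\Omega$ of radius $6R+\rho$ about $o$.

**(C-3)** (Lipschitzness) The loss is $G$-Lipschitz.

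Condition (C-2) is imposed only on a ball, so it allows compact manifolds. Assume that $r_0:=r-\epsilon/G$ lies in $(0,\rho)$. For $\kappa>0$, define the *reach* $D>0$ and the ratio $\Lambda$ by

$$\cosh\kappa D=\frac{\sinh\kappa\rho}{\sinh\kappa r_0},\qquad \Lambda=\frac{\sinh\kappa R}{\sinh\kappa D}. \tag{2}$$

For $\kappa=0$, set $D=\infty$. We can now state the main theorem.

**Theorem 1** (Complexity of sharpness-aware minimization). *Consider problem (1) under (C-1)–(C-3), with an ascent oracle and $d\ge3$.*

*(a) If $D>R$, exact Riemannian SAM started at $o$ with ascent radius $r_0$ solves (1) in at most $1+R^2/\eta^2$ queries, using the step size*
$$\eta=\frac{\operatorname{sn}\rho/\operatorname{cs}R-\operatorname{sn}r_0}{\operatorname{cs}r_0}>0 .$$

*(b) If $D\le R$, exact Riemannian SAM with random restarts solves (1) with probability at least $1/2$ in at most $Cd^4\Lambda^d$ queries. The constant $C$ depends only on $\kappa,R,\rho,r_0$.*

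*(c) If $D<R$ and $\mathcal M=\mathbb H^d_\kappa$, every algorithm that solves (1) with probability at least $1/2$ for all such losses needs at least $\Lambda^{d-2}-1$ queries in the worst case. This holds even if the loss is globally convex, nonnegative, has Lipschitz gradient, and vanishes on a ball of radius $\rho$ centered in $B(o,R)$.*

In (a) and (b), the output is the iterate with the smallest observed value of $\mathcal L_{r_0}$.

**Theoretical implications.** Take $r=\rho$ and $0<\epsilon<G\rho$. Under nonnegative curvature, (a) gives $1+G^2R^2/\epsilon^2$ queries. In hyperbolic space, expanding (2) gives

$$\Lambda=(1+o(1))\,\sinh(\kappa R)\sqrt{\frac{G\tanh\kappa\rho}{2\kappa\epsilon}}\qquad(\epsilon\to0).$$

The lower bound thus grows like $\epsilon^{-(d-2)/2}$, as for a grid search, however small the curvature is. By comparison, minimizing $\mathcal L$ itself takes only $O((1+\kappa R)G^2R^2/\epsilon^2)$ queries [8]. In hyperbolic space, a minimum can be easy to find while the widest minimum is exponentially hard to find.

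**On the threshold.** For small $\kappa\rho$ and $\epsilon=0$, the transition occurs at $\rho/r\approx\cosh\kappa R$. One run of exact Riemannian SAM loses essentially this factor in width. No method with subexponentially many queries can guarantee a smaller one. Below the threshold, restarting the same algorithm is optimal up to a factor $O(d^4)$.

**On the lower bound.** The hard loss is a valley of constant width around a hyperplane, with one hidden bulge. Away from the bulge, every point of the hyperplane is a spurious local minimizer of $\mathcal L_r$. The same bound holds for minimizing the sharpness $\mathcal L_\rho-\mathcal L$, which is how the objective is written in [1, Eq. (7)]; see Appendix A.

The factor $\cosh\kappa R$ also governs the minibatch algorithm, with no ascent oracle. We need one more condition, which always holds under nonpositive curvature.

**(C-4)** (No focal points) The curvature is at most $\bar K\ge0$, where $2R\sqrt{\bar K}<\pi/2$.

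**Theorem 2** (Minibatch Riemannian SAM with any ascent rule). *Let $\epsilon>0$ and $\beta,\nu\in(0,1)$. Put $\bar R=(1+\beta)R$ and $\rho=r\cosh\kappa\bar R$. Assume (C-1) and (C-4). Assume also that the minibatches are i.i.d. and that each minibatch loss satisfies (C-2) and (C-3). Run Algorithm 1 from $o$ with any ascent rule that does not depend on future minibatches, and with*

$$A=\max\Big\{1+\kappa\bar R,\ \frac{8\log(1/\nu)}{\beta}\Big\},\qquad \eta=\frac{\epsilon}{AG^2},\qquad T=\Big\lceil\frac{2AG^2\bar R^2}{\epsilon^2}\Big\rceil .$$

*Let $F_t$ be the expectation of $\mathcal L(v_t;I_t)$ given the history before iteration $t$. With probability at least $1-\nu$,*

$$\min_{t<T}F_t\le\min_{z\in B(o,R)}\mathbb E_I\big[\mathcal L_\rho(z;I)\big]+\epsilon .$$

The ascent radius is fixed here, and the comparison is global. The quantity $F_t$ is the loss at the perturbations that the algorithm actually uses. It equals the expected worst-case minibatch loss when the ascent is exact. This distinction is necessary, since one-step ascent can converge to a sharp minimum even for Euclidean convex losses [6]. That paper also gives a Euclidean bound for arbitrary perturbations. By Theorem 1(c) with small $r$ and $\epsilon$, the ratio $\rho/r$ in Theorem 2 cannot be replaced by any constant below $\cosh\kappa R$.

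## 5 Hardness Without an Ascent Oracle

### 5.1 Hessian Sharpness

Sharpness is often measured by the trace or the largest eigenvalue of the Hessian. In Euclidean space, SAM with small steps and radius follows gradient flows of these quantities along the minimizers, under the assumptions of [7]. Let $\Gamma$ be the set of minimizers of $\mathcal L$ in $\Omega$, and let $S$ be either the trace or the largest eigenvalue of the Riemannian Hessian.

**Theorem 3** (Threshold for Hessian sharpness).

*(a) Assume (C-1) and (C-2), let $\mathcal L$ be smooth, and let $z\in\Gamma\cap B(o,R)$. Every local minimizer $y$ of $S$ on $\Gamma$ with $\operatorname{dist}(y,z)\le R$ satisfies*
$$S(y)\le\cosh(\sqrt2\kappa R)\,S(z).$$
*If $S$ is the trace and $\Gamma$ is a submanifold, the same bound holds for the limit of $S$ along any gradient-flow trajectory on $\Gamma$ that starts in $B(z,R)$ and exists for all positive time.*

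*(b) Let $\kappa>0$, $d\ge3$, $0<D<R$ and $1<\alpha<\cosh(\sqrt2\kappa D)$. There is a family of smooth convex losses on $\mathbb H^d_\kappa$, each with minimizer set $\Pi$ and with $S=1/\alpha$ at some point of $\Pi\cap B(o,R)$, that has the following property. Finding a point of $\Pi$ with $S<1$, with probability at least $1/2$, needs at least $(\operatorname{sn}R/\operatorname{sn}D)^{d-2}-1$ queries in the worst case. This holds even if each query reveals all derivatives of the loss at the query point.*

Thus local descent on sharpness achieves the factor $\cosh(\sqrt2\kappa R)$, and every smaller factor costs exponentially many queries.

### 5.2 Explicit Losses

Take $\kappa=1$. Let $H_i=\{x:\langle a_i,x\rangle_{\mathbb L}\le0\}$ be finitely many half-spaces, given by rational vectors with $\langle a_i,a_i\rangle_{\mathbb L}>0$, that contain $o$ in their interiors. The squared hinge loss $\mathcal L=\sum_i\operatorname{dist}(\cdot,H_i)^2$ is convex. We have $\mathcal L_r(x)=0$ exactly when $\sinh r\le m(x)$, where

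$$m(x)=\min_i\frac{-\langle a_i,x\rangle_{\mathbb L}}{\sqrt{\langle a_i,a_i\rangle_{\mathbb L}}}.$$

In Euclidean space, finding the widest minimum of such a loss is a linear program.

In hyperbolic space, use the coordinates $x=(1,y)/\sqrt{1-\|y\|^2}$. The function $m((1,y))$ is concave in $y$, and $m(x)$ is this function times a factor that lies in $[1,\cosh R]$ on $B(o,R)$. A convex program therefore approximates $\max_{B(o,R)}m$ within the factor $\cosh R$. This factor is optimal.

**Theorem 4** (NP-hardness). *Fix $R>0$ and $1\le\alpha<\cosh R$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $d$ and the $a_i$, always outputs a point $x\in\mathbb H^d_1$ (by rational coordinates $y$) with $m(x)\ge\alpha^{-1}\max_{B(o,R)}m$.*

## 6 Conclusion

For convex Lipschitz losses with an ascent oracle, we determined the complexity of sharpness-aware minimization over manifolds of curvature at least $-\kappa^2$, up to a factor polynomial in the dimension. Hyperbolic space is the hardest case, and exact Riemannian SAM with restarts attains the optimal exponent. Our lower bounds apply to any larger class of losses, while our upper bounds need convexity. It remains open to find the threshold on other spaces, such as positive definite matrices. We have also not shown that the iterates of Riemannian SAM track the flow in Theorem 3(a).

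## References

[1] J. Yun and E. Yang. Riemannian SAM: Sharpness-aware minimization on Riemannian manifolds. NeurIPS, 2023.

[2] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[3] J. Zhou, K. Deng, H. Wang, and Z. Peng. Inexact Riemannian gradient descent method for nonconvex optimization. arXiv:2409.11181.

[4] S. Dufort-Labbé, M. Hamidi, R. Pascanu, I. Mitliagkas, D. Scieur, and A. Baratin. Navigating potholes with geometry-aware sharpness minimization. arXiv:2605.16134.

[5] T. Truong et al. Sharpness-aware teleportation on Riemannian manifolds. arXiv:2309.17215.

[6] M. Schliserman, S. Vansover-Hager, and T. Koren. Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548.

[7] K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

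[8] H. Zhang and S. Sra. First-order methods for geodesically convex optimization. COLT, 2016.

[9] L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS, 2021.

[10] C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. COLT, 2023.

[11] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.

[12] H. Cho, B. DeMeo, J. Peng, and B. Berger. Large-margin classification in hyperbolic space. arXiv:1806.00437.

[13] M. Weber, M. Zaheer, A. S. Rawat, A. Menon, and S. Kumar. Robust large-margin learning in hyperbolic space. arXiv:2004.05465.

[14] J. Cheeger and D. Gromoll. On the structure of complete manifolds of nonnegative curvature. Annals of Mathematics 96, 1972.

[15] S. Alexander and R. Bishop. $\mathcal FK$-convex functions on metric spaces. Manuscripta Mathematica 110, 2003.

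[16] J. Cheeger and D. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

[17] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] A. Brieden. Geometric optimization problems likely not contained in APX. Discrete & Computational Geometry 28, 2002.

[19] K. Varadarajan, S. Venkatesh, Y. Ye, and J. Zhang. Approximating the radii of point sets. SIAM Journal on Computing 36, 2007.

[20] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

# Supplementary Materials

## A Proof of Theorem 1

An *upper barrier* for $h$ at $t_0$ is a $C^2$ function $b$, defined near $t_0$, with $b\ge h$ and $b(t_0)=h(t_0)$. When $k=0$, we read $\sinh(kt)/k$ as $t$.

**Lemma 1** (One-dimensional comparison). *Let $k\ge0$ and let $h$ be continuous on $[0,s]$. Suppose that at each $t_0\in(0,s)$ it has an upper barrier with $b''(t_0)\le k^2h(t_0)$. If $\liminf_{t\downarrow0}(h(t)-h(0))/t\le m$, then*
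$$h(t)\le h(0)\cosh kt+m\,\frac{\sinh kt}{k}\qquad(0\le t\le s).$$

*Proof.* The function $F(t)=h(t)-k^2\int_0^t(t-\tau)h(\tau)\,d\tau$ has upper barriers with nonpositive second derivative. Hence, for $c>0$, the function $F(t)-ct^2$ minus any affine function has no interior local minimum. It follows that $F$ is concave, so $F(t)\le h(0)+mt$.

The claimed upper bound satisfies this integral inequality with equality. The difference $e$ between $h$ and that bound therefore satisfies $e(t)\le k^2\int_0^t(t-\tau)e(\tau)\,d\tau$. Grönwall's inequality, applied to the positive part of $e$, gives $e\le0$. $\square$

The next lemma shows that the ascent direction points away from any sufficiently wide minimum, although $\mathcal L_r$ need not be convex.

**Lemma 2** (Alignment with a wide minimum). *Assume (C-1) and (C-2). Let $z\in B(o,R)$ and $s=\operatorname{dist}(w,z)\le R$, and write $z=\exp_w(se)$ with $\|e\|=1$. Suppose that $\mathcal L_r(w)>\mathcal L_\rho(z)$. Then every exact ascent vector at $w$ has the form $ru$ with $\|u\|=1$, the translated gradient is a positive multiple of $u$, and*

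$$\operatorname{sn}\rho\le\operatorname{sn}r\,\operatorname{cs}s-\operatorname{cs}r\,\operatorname{sn}s\,\langle u,e\rangle . \tag{3}$$

*Proof.* Put $c=\mathcal L_r(w)$, $U=\{\mathcal L<c\}$ and $\operatorname{dep}(x)=\operatorname{dist}(x,\mathcal M\setminus U)$. By hypothesis, $\operatorname{dep}(z)\ge\rho$.

If $y\in B(z,2R+r)$ and $\mathcal L(y)=c$, then $\operatorname{grad}\mathcal L(y)\ne0$. Otherwise, convexity along a minimizing geodesic from $y$ to $z$ would give $\mathcal L(z)\ge c$. In particular, no maximizer over $B(w,r)$ is at distance less than $r$ from $w$. Thus $\operatorname{dep}(w)=r$, and the maximizer $v=\exp_w(ru)$ is a nearest point of $\mathcal M\setminus U$ to $w$.

By convexity, $\gamma(t)=\exp_w(te)$ lies in $U$ for $0\le t\le s$. Fix $t_0\in[0,s)$ and put $a=\operatorname{dep}(\gamma(t_0))\in(0,R+r]$. Let $\sigma:[0,a]\to\mathcal M$ be a unit-speed shortest path from $\gamma(t_0)$ to $\mathcal M\setminus U$, and let $y=\sigma(a)$. Near $y$, the set $\{\mathcal L=c\}$ is a $C^1$ hypersurface, which $\sigma$ meets orthogonally from inside $U$. Hence $\operatorname{grad}\mathcal L(y)$ is a positive multiple of $\sigma'(a)$. Taking $t_0=0$ and $\sigma(t)=\exp_w(tu)$ proves the claim about the translated gradient.

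By convexity, a short geodesic through $y$ orthogonal to $\sigma'(a)$ stays outside $U$. Write $\gamma'(t_0)=\omega\sigma'(0)+E(0)$, where $E$ is a parallel normal field along $\sigma$ and $\|E\|^2=1-\omega^2$. Define

$$V(t)=\omega\Big(1-\frac ta\Big)\sigma'(t)+f(t)E(t),\qquad f(t)=\frac{\operatorname{cs}(a-t)}{\operatorname{cs}a}.$$

Let $\ell(\tau)$ be the length of $t\mapsto\exp_{\sigma(t)}(\tau V(t))$. For small $|\tau|$, this curve starts at $\gamma(t_0+\tau)$ and ends outside $U$. So $\ell(\tau)\ge\operatorname{dep}(\gamma(t_0+\tau))$, with equality at $\tau=0$. Both endpoints move along geodesics, so the first and second variation formulas give

$$\ell'(0)=-\omega,\qquad \ell''(0)\le(1-\omega^2)\int_0^a(f'^2+\kappa^2f^2)\,dt=(1-\omega^2)\,\kappa^2\,\frac{\operatorname{sn}a}{\operatorname{cs}a}.$$

Consequently,

$$(\operatorname{sn}\ell)''(0)=\operatorname{cs}(a)\,\ell''(0)+\kappa^2\operatorname{sn}(a)\,\omega^2\le\kappa^2\operatorname{sn}a .$$

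Thus $h=\operatorname{sn}\circ\operatorname{dep}\circ\gamma$ satisfies the barrier condition of Lemma 1 with $k=\kappa$. The barrier at $t_0=0$ with $\sigma'(0)=u$ lets us take $m=-\operatorname{cs}(r)\langle u,e\rangle$. Since $h(0)=\operatorname{sn}r$ and $h(s)\ge\operatorname{sn}\rho$, we obtain (3). $\square$

**Lemma 3** (Finite termination). *Assume (C-1) and (C-2). Let $z\in B(o,R)$ and $\operatorname{dist}(w_0,z)\le R_0\le R$. Suppose that*
$$\eta=\frac{\operatorname{sn}\rho/\operatorname{cs}R_0-\operatorname{sn}r}{\operatorname{cs}r}>0.$$
*Then exact Riemannian SAM with radius $r$ and step size $\eta$ has $\mathcal L_r(w_t)\le\mathcal L_\rho(z)$ for some $t\le R_0^2/\eta^2$.*

*Proof.* Put $s_t=\operatorname{dist}(w_t,z)$. Suppose that $s_t\le R_0$ and $\mathcal L_r(w_t)>\mathcal L_\rho(z)$. By Lemma 2, $w_{t+1}=\exp_{w_t}(-\eta u)$ and

$$\operatorname{sn}(s_t)\langle u,e\rangle\le-\frac{\operatorname{sn}\rho-\operatorname{sn}r\,\operatorname{cs}R_0}{\operatorname{cs}r}=-\eta\operatorname{cs}R_0 .$$

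Apply (F-1), and use $\operatorname{md}\eta\le\frac12\eta\operatorname{sn}\eta$ and $\operatorname{sn}\eta\ge\eta$:

$$\operatorname{md}s_{t+1}\le\operatorname{md}s_t+\operatorname{cs}(R_0)\big(\operatorname{md}\eta-\eta\operatorname{sn}\eta\big)\le\operatorname{md}s_t-\tfrac12\eta^2\operatorname{cs}R_0 .$$

In particular, $s_{t+1}\le R_0$, so the argument can be repeated. Since $\operatorname{md}s_0\le\frac12R_0^2\operatorname{cs}R_0$ and $\operatorname{md}\ge0$, there are at most $R_0^2/\eta^2$ such steps. $\square$

**Lemma 4** (Spherical caps). *For $n\ge2$ and $0<\theta<\pi/2$, a cap of angular radius $\theta$ in the unit sphere of $\mathbb R^n$ has normalized measure between $\frac1{2n}\sin^{n-1}\theta$ and $\frac12\sin^{n-1}\theta$.*

*Proof.* Let $V_n$ be the volume of the unit ball of $\mathbb R^n$. The cap projects onto a ball of volume $V_{n-1}\sin^{n-1}\theta$, and the sphere has area $nV_n\le2nV_{n-1}$. This gives the lower bound. For the upper bound, substitute $\sin x=\sin\theta\sin y$. Since $\cos y\le\cos x$,
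$$\int_0^\theta\sin^{n-2}x\,dx\le\sin^{n-1}\theta\int_0^{\pi/2}\sin^{n-2}y\,dy,$$
and the last integral corresponds to a hemisphere. $\square$

**Proof of Theorem 1(a).** Let $z$ minimize $\mathcal L_\rho$ on $B(o,R)$. By (C-3), $\mathcal L_r\le\mathcal L_{r_0}+\epsilon$. It therefore suffices to find $w$ with $\mathcal L_{r_0}(w)\le\mathcal L_\rho(z)$. The condition $D>R$ is equivalent to $\eta>0$. Apply Lemma 3 with radius $r_0$ and $R_0=R$. $\square$

**Proof of Theorem 1(b).** Keep $z$ as above. Put $\Delta=D/(4d)$, $D_-=D-2\Delta$ and $R_0=D-\Delta$. Draw
$$N=\big\lceil2d\,(\operatorname{sn}R/\operatorname{sn}D_-)^{d-1}\big\rceil$$
independent uniform unit vectors $u\in\mathrm T_o\mathcal M$. For each $u$ and each integer $j$ with $0\le j\Delta\le R$, run the algorithm of Lemma 3 from $\exp_o(j\Delta u)$, with parameters $r_0$ and $R_0$.

Define the acute angle $\theta$ by $\sin\theta=\operatorname{sn}D_-/\operatorname{sn}R$. By Lemma 4, with probability at least $1-e^{-1}$ some $u$ is within angle $\theta$ of a minimizing direction from $o$ to $z$. Consider the corresponding configuration in the plane of curvature $-\kappa^2$. By the hyperbolic law of sines, the ray in direction $u$ passes within $D_-$ of $z$ at a time in $[0,R]$. Some grid point on this ray is then within $D_-+\Delta=R_0$ of $z$. By (F-1), the same holds in $\mathcal M$. The run from that point succeeds by Lemma 3.

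It remains to count queries. The step size is
$$\eta=\frac{\operatorname{sn}r_0}{\operatorname{cs}r_0}\cdot\frac{\operatorname{cs}D-\operatorname{cs}R_0}{\operatorname{cs}R_0},$$
which is at least a constant times $1/d$. Each run thus takes $O(d^2)$ queries, and there are $O(d)$ runs per direction. Since $\log\operatorname{sn}$ is Lipschitz on $[D/2,D]$, we have $(\operatorname{sn}D/\operatorname{sn}D_-)^{d}=O(1)$. Hence $N=O(d\Lambda^d)$, and the total is $O(d^4\Lambda^d)$. $\square$

For the lower bound, we rescale to $\kappa=1$.

**Lemma 5** (A convex valley with a bulge). *Let $0<r_1<\rho$, and define $D_1$ by $\cosh D_1=\sinh\rho/\sinh r_1$. For every $z\in\Pi$, there is a closed convex set $K_z\supseteq B(z,\rho)$ such that*
$$\operatorname{dist}([t,p],K_z)\le(|t|-r_1)_+ ,$$
*with equality whenever $\operatorname{dist}(p,z)\ge D_1$.*

*Proof.* For $q\in\Pi$, put $a_{q,\pm}=(q\sinh r_1,\ \pm\cosh r_1)$. Then $\langle a_{q,\pm},a_{q,\pm}\rangle_{\mathbb L}=1$, and

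$$\langle a_{q,\pm},[t,p]\rangle_{\mathbb L}=-\sinh r_1\cosh t\,\cosh\operatorname{dist}(p,q)\pm\cosh r_1\sinh t . \tag{4}$$

Let $K_z$ be the intersection of the half-spaces of $a_{q,\pm}$, over both signs and all $q$ with $\operatorname{dist}(q,z)\ge D_1$.

The right side of (4) is at most $\sinh(|t|-r_1)$. So $K_z$ contains $\{|t|\le r_1\}$, which proves the inequality. If $\operatorname{dist}(p,z)\ge D_1$, we may take $q=p$ and the sign of $t$. Then (4) equals $\sinh(|t|-r_1)$, which proves equality.

At the point $z=[0,z]$, expression (4) is at most $-\sinh r_1\cosh D_1=-\sinh\rho$ for every admissible $q$. Hence $B(z,\rho)\subseteq K_z$. $\square$

**Lemma 6** (Hiding the bulge). *Let $0<D'<R$, and let $z$ be uniform on the sphere of radius $R$ about $o$ in $\Pi$. For every $p\in\Pi$,*
$$\Pr[\operatorname{dist}(p,z)\le D']\le\tfrac12(\sinh D'/\sinh R)^{d-2}.$$

*Proof.* On this event, $p\ne o$ and the angle $\theta$ at $o$ between $p$ and $z$ is acute. The geodesic through $o$ and $p$ passes within $D'$ of $z$, so $\sinh R\sin\theta\le\sinh D'$. Apply Lemma 4 with $n=d-1$. $\square$

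**Proof of Theorem 1(c).** Choose $r_1<r_0$ close enough to $r_0$ that $D<D_1<R$ in Lemma 5. Put $\mu=r_0-r_1$, and define

$$\phi(x)=\begin{cases}0,&x\le0,\\ Gx^2/(2\mu),&0\le x\le\mu,\\ G(x-\mu/2),&x\ge\mu.\end{cases}$$

Let $\mathcal L^z=\phi(\operatorname{dist}(\cdot,K_z))$ and $\mathcal L^0([t,p])=\phi(|t|-r_1)$. Each is $G$ times the Moreau envelope of the distance to a closed convex set. So each is convex and $G$-Lipschitz, and has Lipschitz gradient [10, Lemma 10]. By Lemma 5, $\mathcal L^z_\rho(z)=0$ and $0\le\mathcal L^z\le\mathcal L^0$. Moreover, $\mathcal L^z=\mathcal L^0$ at $[t,p]$ whenever $\operatorname{dist}(p,z)\ge D_1$.

For the loss $\mathcal L^0$, answer the query $([t,p],r')$ with $v=[t+r',p]$ if $t\ge0$, and with $v=[t-r',p]$ otherwise. If $\operatorname{dist}(p,z)>D_1$, this answer is also valid for $\mathcal L^z$. Indeed, the two losses agree near $v$, and $\mathcal L^z\le\mathcal L^0$ everywhere. We let the oracle for $\mathcal L^z$ give this answer in that case. At every such point,

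$$\mathcal L^z_r([t,p])=\phi(|t|+r-r_1)\ge\phi(r-r_1)=\epsilon+G\mu/2>\epsilon . \tag{5}$$

So such a point does not solve (1).

Now take an algorithm that makes at most $Q$ queries, fix its random seed, and run it on $\mathcal L^0$. Its queries and its output project to at most $Q+1$ points of $\Pi$, which do not depend on $z$. If all of them are farther than $D_1$ from $z$, the run on $\mathcal L^z$ is identical, and it fails by (5).

Draw $z$ as in Lemma 6 and average over the seed. The success probability is at most $\frac12(Q+1)(\sinh D_1/\sinh R)^{d-2}$. Therefore $Q+1\ge(\sinh R/\sinh D_1)^{d-2}$. Letting $r_1\uparrow r_0$ gives $Q+1\ge\Lambda^{d-2}$. $\square$

By convexity of $\phi$, we also have $\phi(|t|+r-r_1)-\phi(|t|-r_1)\ge\phi(r-r_1)$. So (5) holds for the sharpness $\mathcal L^z_r-\mathcal L^z$ as well, and this sharpness vanishes at $z$.

## B Proofs of Theorem 2 and Proposition 1

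**Lemma 7** (Subgradient inequality with an enlarged radius). *Let $v=\exp_w\delta$ with $\|\delta\|\le r$, and let $z=\exp_w\xi$. Let $P_\tau$ be parallel translation along $\sigma(\tau)=\exp_w(\tau\delta)$, and put $g=P_1^{-1}\operatorname{grad}\mathcal L(v)$. Suppose that (F-3) applies to each geodesic $t\mapsto\exp_{\sigma(\tau)}(tP_\tau\xi)$ for $\tau\in[0,1]$, and that $\mathcal L$ is convex along the one with $\tau=1$. Then*

$$\mathcal L(v)+\langle g,\xi\rangle\le\mathcal L_{r\operatorname{cs}\|\xi\|}(z).$$

*Proof.* The variation field $J$ of this family of geodesics satisfies $\|J(0)\|\le r$ and $J'(0)=0$. By (F-3), the curve $\tau\mapsto\exp_{\sigma(\tau)}(P_\tau\xi)$ has length at most $r\operatorname{cs}\|\xi\|$. It joins $z$ to $x=\exp_v(P_1\xi)$. By convexity,
$$\mathcal L(v)+\langle g,\xi\rangle\le\mathcal L(x)\le\mathcal L_{r\operatorname{cs}\|\xi\|}(z).\qquad\square$$

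**Proof of Theorem 2.** Let $z$ attain the minimum in the statement, and call its value $F^*$. Put $s_t=\operatorname{dist}(w_t,z)$, and choose $\xi_t$ with $\exp_{w_t}\xi_t=z$ and $\|\xi_t\|=s_t$. Let $\tau$ be the first time at which $F_t\le F^*+\epsilon$ or $s_t>\bar R$.

For $t<\tau$, the geodesics in Lemma 7 have length at most $2R$ and lie in $B(o,5R+r)\subset\Omega$. The lemma therefore applies to the minibatch loss. It shows that $X_t=\langle g_t,\xi_t\rangle$ has conditional mean at most $F^*-F_t<-\epsilon$. We also have $|X_t|\le G\bar R$. By (F-2) and the choice of $\eta$,

$$s_{t+1}^2-s_t^2\le2\eta X_t+(1+\kappa\bar R)\eta^2G^2\le2\eta X_t+\eta\epsilon .$$

The right side has conditional mean at most $-\eta\epsilon$ and lies in an interval of length $4\eta G\bar R$. Put $\theta=A/(4\bar R^2)$. Hoeffding's lemma gives

$$\mathbb E\big[e^{\theta(s_{t+1}^2-s_t^2)}\mid\text{history}\big]\le e^{-\theta\eta\epsilon+2\theta^2\eta^2G^2\bar R^2}=e^{-\theta\eta\epsilon/2}.$$

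Hence $Z_t=\exp\big(\theta s_{t\wedge\tau}^2+\theta\eta\epsilon(t\wedge\tau)/2\big)$ is a supermartingale, and $Z_0\le e^{\theta R^2}$.

If the conclusion fails, then either $\tau<T$ and $s_\tau>\bar R$, or $\tau\ge T$. Since $\eta\epsilon T/2\ge\bar R^2$, both cases give $Z_T\ge e^{\theta\bar R^2}$. By Markov's inequality, the failure probability is at most $e^{-\theta(\bar R^2-R^2)}\le e^{-A\beta/8}\le\nu$. $\square$

**Proof of Proposition 1.** Suppose first that the curvature is nonnegative. In a small neighborhood and for small $r$, Lemma 7 applies with $\kappa=0$. Taking $v$ to be an exact maximizer gives
$$\mathcal L_r(\exp_w\xi)\ge\mathcal L_r(w)+\langle g,\xi\rangle$$
for all small $\xi$. Along any geodesic in the neighborhood, the continuous function $\mathcal L_r$ thus has a local supporting line at every point, so it is convex.

Conversely, suppose that some sectional curvature is negative. Then there is a unit-speed geodesic $\gamma$ whose Jacobi operator $A=\operatorname{Rm}(\cdot,\gamma')\gamma'$ on $\gamma'(0)^\perp$ has a unit eigenvector $n$ with eigenvalue $-k<0$. Put $Q_0=I+nn^{\mathsf T}$, which commutes with $A$. In Fermi coordinates $(t,x)$ along $\gamma$, define

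$$\mathcal L(t,x)=\tfrac12x^{\mathsf T}Q(t)x,\qquad Q(t)=Q_0+t^2(Q_0A+kI).$$

All Christoffel symbols are $O(\|x\|)$, and $\Gamma^i_{tt}=(Ax)_i+O(|t|\|x\|+\|x\|^2)$. As $(t,x)\to0$, the blocks of the Riemannian Hessian are therefore

$$H_{xx}=Q_0+o(1),\qquad H_{tx}=o(\|x\|),$$
$$H_{tt}=x^{\mathsf T}(Q_0A+kI)x-x^{\mathsf T}Q_0Ax+o(\|x\|^2)=(k+o(1))\|x\|^2 .$$

The Schur complement of $H_{xx}$ is $(k+o(1))\|x\|^2\ge0$. So $\mathcal L$ is convex near $\gamma(0)$.

For small $t$, the largest eigenvalue of $Q(t)$ is $2-kt^2$. Hence $\mathcal L_r(\gamma(t))=\frac12(2-kt^2)r^2+O(r^3)$. For each small $t\neq0$ and all sufficiently small $r>0$, we get $\mathcal L_r(\gamma(0))>\mathcal L_r(\gamma(\pm t))$. So statement 2 fails. $\square$

## C Proof of Theorem 3

**Part (a).** Put $k=\sqrt2\kappa$. Let $y\in\Gamma\cap B(z,R)$, and let $\gamma:[0,s]\to\mathcal M$ be a unit-speed minimizing geodesic from $y$ to $z$. By convexity, it lies in $\Gamma$. Write $H(t)$ for the Hessian of $\mathcal L$ at $\gamma(t)$.

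For every Jacobi field $J$ along $\gamma$, the function $t\mapsto H(t)(J,J)$ is convex. Indeed, if $\gamma_\tau$ is a geodesic variation with field $J$, this function is the limit as $\tau\to0$ of the convex functions $2\tau^{-2}(\mathcal L(\gamma_\tau(t))-\mathcal L(z))$.

Fix $t_0\in(0,s)$. Let $n$ be a parallel unit field that is an eigenvector of $H(t_0)$ at $t_0$, and put $q(t)=H(t)(n,n)$. For $b\in\mathbb R$, take $J(t_0)=n$ and $J'(t_0)=bn$. The Jacobi equation and (C-1) give $H(n,J'')\le\kappa^2q$ at $t_0$. Therefore

$$0\le\big(H(J,J)\big)''(t_0)\le q''+4bq'+2b^2q+2\kappa^2q . \tag{6}$$

If $S$ is the trace, sum (6) over an orthonormal eigenbasis with a common $b$. This gives (6) for $q=S\circ\gamma$. If $S$ is the largest eigenvalue, take a top eigenvector. In both cases, $q\le S\circ\gamma$, with equality at $t_0$.

When $q(t_0)>0$, the choice $b=-q'(t_0)/q(t_0)$ turns (6) into $(1/q)''\le k^2/q$ at $t_0$. So $1/q$ is an upper barrier for $h=1/(S\circ\gamma)$, as required in Lemma 1.

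Suppose that $S(y)>0$, and let $m$ bound the initial slope of $h$ as in Lemma 1. That lemma keeps $h$ bounded for as long as $S\circ\gamma>0$. Hence $S\circ\gamma$ never vanishes, and

$$\frac1{S(z)}\le\frac{\cosh ks}{S(y)}+m\,\frac{\sinh ks}{k}. \tag{7}$$

At a local minimizer of $S$ we may take $m=0$, which proves the first claim. The case $S(y)=0$ is trivial.

For the flow $\dot y=-\operatorname{grad}_\Gamma S$, suppose that $S$ decreases to a limit $S_\infty>\cosh(kR)S(z)$. Whenever $s=\operatorname{dist}(y,z)\le R$, inequality (7) holds with $m=\langle\dot y,\gamma'(0)\rangle/S(y)^2$. It follows that

$$\langle\dot y,\gamma'(0)\rangle\ge S_\infty^2\,\frac{k}{\sinh kR}\Big(\frac1{S(z)}-\frac{\cosh kR}{S_\infty}\Big)>0 .$$

By the first variation formula, $\operatorname{dist}(y,z)$ then stays at most $R$ and decreases at a fixed positive rate for all time. This is impossible. $\square$

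**Part (b).** We rescale to $\kappa=1$. Choose $D'\in(0,D)$ with $\cosh(\sqrt2D')>\alpha$, and put
$$\chi_0(s)=\min\big\{\alpha,\ \cosh\big(\sqrt2\,(D'-s)_+\big)\big\}.$$
This function is nonincreasing and satisfies $\chi_0''\le2\chi_0$ as a distribution. Convolving with a narrow nonnegative mollifier gives a smooth nonincreasing $\chi$ with $\chi''\le2\chi$. It equals $\alpha$ near $0$ and equals $1$ on $[D,\infty)$. For $z\in\Pi$, define

$$\psi(p)=\chi(\operatorname{dist}(p,z)),\qquad\lambda=1/\psi,\qquad\mathcal L^z([t,p])=\tfrac12\lambda(p)\sinh^2t .$$

This loss is smooth and its minimizer set is $\Pi$. Its Hessian on $\Pi$ is $\lambda\,dt^2$, so both sharpness measures equal $\lambda$. In particular, $S(z)=1/\alpha$.

We check convexity. Let primes denote derivatives along a unit-speed geodesic of $\Pi$ with velocity $E$. The distance to $z$ is convex and $\chi'\le0$, so $\psi''\le2\psi$. Equivalently,
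$$\lambda''/2+\lambda\ge\lambda'^2/\lambda .$$
Write $\mathsf s=\sinh t$ and $\mathsf c=\cosh t$. In the orthonormal pair $\partial_t,\ E/\mathsf c$, the Hessian of $\mathcal L^z$ has entries

$$H_{11}=\lambda(\mathsf c^2+\mathsf s^2),\qquad H_{12}=\lambda'\mathsf s\Big(1-\frac{\mathsf s^2}{2\mathsf c^2}\Big),\qquad H_{22}=\frac{\lambda''\mathsf s^2}{2\mathsf c^2}+\lambda\mathsf s^2\ \ge\ \frac{\mathsf s^2\lambda'^2}{\mathsf c^2\lambda}.$$

Thus $H_{11}>0$ and $H_{11}H_{22}\ge\lambda'^2\mathsf s^2\ge H_{12}^2$. Every tangent vector lies in the span of such a pair, so $\mathcal L^z$ is convex.

If $\operatorname{dist}(p,z)>D$, then $\mathcal L^z=\frac12\sinh^2t$ near $[t,p]$, and $S(p)=1$. Run the algorithm on the loss $\frac12\sinh^2t$ and draw $z$ as in Lemma 6. As in the proof of Theorem 1(c), the success probability after $Q$ queries is at most $\frac12(Q+1)(\sinh D/\sinh R)^{d-2}$. The bound follows. $\square$

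## D Proof of Theorem 4

The width of a finite set $P\subset\mathbb Q^n$ is
$$W=\min_{\|e\|=1}\ \max_{p,q\in P}\langle p-q,e\rangle .$$
We use the following result of Brieden [18]; see also [19]. *Unless $\mathrm P=\mathrm{NP}$, the width cannot be approximated within any constant factor in polynomial time when $n$ is part of the input.*

Linear algebra decides whether $W=0$, so assume $W>0$. Then $W$ is the distance from the origin to a facet hyperplane of $\operatorname{conv}(P-P)$. Hence $|\log W|$ is polynomially bounded in the input size.

Suppose that an algorithm as in Theorem 4 exists. Fix a rational $\beta\in(0,1/2)$ with

$$\frac{\cosh R-\beta\sinh R}{1+\beta}>\frac{\alpha}{1-\beta}.$$

Given a rational $\theta>0$, let $b$ range over $(P-P)/\theta$. Choose a rational $s\in(0,1]$ of polynomial size with $s^2(1+\|b\|^2)\le\beta$ for all $b$. Take $d=n+1$, write $x=(x_0,x',x_d)$, and use the vectors $a_{b,\pm}=(s,\,sb,\,\pm1)$. Their Lorentz norms $\sqrt{1+s^2(\|b\|^2-1)}$ lie in $[1-\beta,1+\beta]$, and

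$$-\langle a_{b,\pm},x\rangle_{\mathbb L}=s\big(x_0-\langle b,x'\rangle\big)\mp x_d . \tag{8}$$

In particular, $o$ is interior to every half-space. We consider two cases.

*Case $W\ge\theta$.* For each $x$, some $b$ has $\langle b,x'\rangle\ge\|x'\|$. We also have $x_0\le1+\|x'\|+|x_d|$ and $s\le1$. With the appropriate sign, (8) is therefore at most $s$. Hence $m(x)\le s/(1-\beta)$ on all of $\mathbb H^d_1$.

*Case $W\le\beta\theta$.* Let $e$ attain the width, and put $z=(\cosh R,\ e\sinh R,\ 0)\in B(o,R)$. Then
$$m(z)\ge\frac{s(\cosh R-\beta\sinh R)}{1+\beta}>\frac{\alpha s}{1-\beta}.$$
So the output $x$ of the algorithm has $m(x)>s/(1-\beta)$.

The test $m(x)>s/(1-\beta)$ can be evaluated exactly in rational arithmetic, by checking signs and squaring. If it passes, then $W<\theta$. If it fails, then $W>\beta\theta$.

Run the test for $\theta=2^j$ over a polynomial range of integers $j$, chosen so that it fails at the bottom of the range and passes at the top. For some $j$, it passes at $2^j$ and fails at $2^{j-1}$. Then $\beta2^{j-1}<W<2^j$. This approximates the width within the constant factor $2/\beta$, so $\mathrm P=\mathrm{NP}$. $\square$
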